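\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{A Short Proof of Bounded Optimal Exploration in MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Kawaguchi (2016) bounds the number of time steps at which an optimistic agent in a finite Markov decision process falls more than $\epsilon$ below the best model reachable with $h$ further samples. In this paper, we give a short, self-contained proof based on one Bellman inequality and one supermartingale. It needs no known-state set, mixed value function, escape event, truncated horizon or variance calculation. We obtain the published bound whenever $\epsilon\ln\frac{4}{\epsilon(1-\gamma)^2}=O(\ln\frac{|S||A|}{\delta})$, and improve it by nearly a factor of $1/\epsilon$ for small $\epsilon$. The original statement has no such condition, but we show that it is false without one. Our own bound holds for all parameter values.
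\end{abstract}

\section{Introduction}

An agent in an unknown Markov decision process (MDP) has to give up some reward in order to learn the dynamics. Kearns and Singh (2002) and Strehl and Littman (2008) showed that a polynomial amount of exploration is enough for near-optimal behavior. Since that amount can be very large, Kawaguchi (2016) proposed a more modest target: the best model that the agent could reach with $h$ more samples of each state-action pair. Theorem 1 of that paper bounds the sample complexity of a simple optimistic algorithm with respect to this target.

The original argument, like that of Araya-L\'opez, Thomas, and Buffet (2012), divides the state-action pairs into known and unknown ones, builds a finite-horizon mixed value function, and counts escapes from the known set. Two of its steps omit a factor of the horizon. Known techniques that achieve the claimed cubic dependence on the horizon, such as those of Lattimore and Hutter (2012), require a much longer analysis of variances.

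In this paper, we replace this machinery with a change of scale. After the agent's value is passed through a slightly convex exponential, every error in the Bellman equation is of order $1/n$, where $n$ is the visit count. It then remains to add up these errors. We also show that the original statement needs a correction, and that the correction we make is tight.

\section{Preliminaries}

We consider an MDP $(S,A,R,P,\gamma)$ with finite $S$ and $A$, where $|S||A|\ge2$. The rewards $R(s,a,s')\in[0,1]$ are known and the transitions are not. Let $H=1/(1-\gamma)$. We write $x=(s,a)$ for a state-action pair, $P_x$ for $P(\cdot|s,a)$, $Qf$ for the mean of a function $f$ under a distribution $Q$, and $y_+$ for $\max(y,0)$. The notation $O(\cdot)$ hides absolute constants only.

Let $r_t=R(s_t,a_t,s_{t+1})$ for $t\ge1$, and let $E_t$ be the expectation given the history up to $s_t$. As is standard in PAC-MDP analysis (Kakade 2003; Strehl, Li, and Littman 2009), $\mathcal A_t$ is the non-stationary policy that the algorithm follows from time $t$ on. Thus $V^{\mathcal A_t}(s_t)=E_t\sum_{i\ge0}\gamma^ir_{t+i}$.

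Bellman operators are monotone $\gamma$-contractions in the maximum norm. If two of them, $T$ and $T'$, have fixed points $V$ and $V'$, then $\|V-V'\|_\infty\le\|TV-T'V\|_\infty+\gamma\|V-V'\|_\infty$, and hence
\begin{equation}\label{eq:contract}
\|V-V'\|_\infty\le H\,\|TV-T'V\|_\infty .
\end{equation}

\section{Bounded Optimal Learning}

We recall the definitions of Kawaguchi (2016) in the setting of the theorem, which uses the sample mean estimator and the $\ell_1$ distance.

\subsection{Reachable Models}

Let $n_t(x)$ be the number of samples of $x$ collected before time $t$, and let $h\ge0$ be an integer. The set $\mathcal M_{t,h,x}$ of \emph{$h$-reachable models} consists of the empirical distributions obtained by appending to these samples any $h$ states from the support of $P_x$. If $n_t(x)=h=0$, it consists of an arbitrary initial model. For each $x$, choose a member of $\mathcal M_{t,h,x}$ that is nearest to $P_x$ in $\ell_1$. The optimal value function of the resulting MDP is the \emph{$h$-reachable optimal value} $V^{d*}_{t,h}$.

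\subsection{The PAC-RMDP Guarantee}

\begin{defn}
(Mistake) A time step $t$ is a \emph{mistake} if $V^{\mathcal A_t}(s_t)<V^{d*}_{t,h}(s_t)-\epsilon$.
\end{defn}

Theorem 1 of Kawaguchi (2016) makes two assertions about the algorithm below, each with probability at least $1-\delta$. The first is that the number of mistakes is
\begin{equation}\label{eq:old}
O\left(\frac{z|S||A|}{\epsilon^2(1-\gamma)^2}\ln\frac{|S||A|}{\delta}\right),
\qquad\text{where}\quad
z=\max\left(h,\frac{\ln(2^{|S|}|S||A|/\delta)}{\epsilon(1-\gamma)}\right).
\end{equation}
The second is that $|V^*(s_t)-V^{d*}_{t,h^*}(s_t)|\le\epsilon$ for some polynomially bounded $h^*$.

\section{Discrete Domain}

\subsection{Algorithm}

\noindent\textbf{Algorithm 1} (Kawaguchi 2016). At each time $t$, solve
\begin{equation}\label{eq:alg}
\tilde V_t(s)=\max_a\ \max_{\tilde P\in\mathcal M_{t,h,(s,a)}}\tilde P\big[R(s,a,\cdot)+\gamma\tilde V_t\big]\qquad(s\in S),
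\end{equation}
take a maximizing action at $s_t$, and record the transition. Ties are broken by any deterministic rule.

\medskip
The inner maximum places all $h$ imagined samples on the most valuable successor. An agent that does not know the supports can let these samples range over all of $S$. Theorem 1 and its proof apply to this variant without change.

\subsection{Analysis}

We first state the guarantee (Theorem 1) and recover the published bound from it (Corollary 1). We then show why that bound cannot hold unconditionally (Propositions 1 and 2). All proofs are in the appendix.

\begin{theorem}
(PAC-RMDP) Let $\mathcal A_t$ be the policy of Algorithm 1, and let $z$ be as in (\ref{eq:old}). For all $\epsilon\in(0,H)$, $\delta\in(0,1)$ and $h\ge0$,
\begin{enumerate}[label={\arabic*)}]
\item with probability at least $1-\delta$, the number of mistakes is
\[
O\left(\frac{(z+H)|S||A|}{\epsilon(1-\gamma)^2}\ln\frac{4}{\epsilon(1-\gamma)^2}\right),\quad\textit{and}
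\]
\item there is an $h^*=O\big(\frac{H^4}{\epsilon^2}\ln\frac{2^{|S|}|S||A|H^2}{\epsilon\delta}\big)$ such that, with probability at least $1-\delta$, $\|V^*-V^{d*}_{t,h'}\|_\infty\le\epsilon$ for all $t$ and all $h'\ge h^*$.
\end{enumerate}
\end{theorem}

For $\epsilon\ge H$ there is nothing to prove, because all values lie in $[0,H]$.

\begin{corollary}
(Published bound) With probability at least $1-\delta$, the number of mistakes is bounded by (\ref{eq:old}) whenever
\begin{equation}\label{eq:range}
\epsilon\ln\frac{4}{\epsilon(1-\gamma)^2}=O\left(\ln\frac{|S||A|}{\delta}\right).
\end{equation}
This covers all $\epsilon\le1/\ln(eH)$. It covers all $\epsilon\le1$ if $H$ is at most a fixed power of $|S||A|/\delta$, and all $\epsilon$ if $\gamma$ is bounded away from $1$.
\end{corollary}

\begin{proposition}
(Failure for large $\epsilon$) Let $H\ge10$ be an integer, $h=1$ and $\epsilon=H/10$. There is an MDP with four states and two actions in which Algorithm 1 makes at least $H$ mistakes with probability greater than $1/10$.
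\end{proposition}

For these parameters and $\delta=1/10$, the bound (\ref{eq:old}) is a constant, so it fails for large $H$. Restricting $\epsilon$ to be a small constant does not repair it.

\begin{proposition}
(Necessity of the logarithm) Let $\epsilon\le1/10$, let $k\ge2$ be an integer, and let $H=100^{k+1}$. For every sufficiently large $h$, there is an MDP with $3k+2$ states and two actions in which Algorithm 1 makes at least $k^2hH^2/(1000\epsilon)$ mistakes with probability at least $1/2$.
\end{proposition}

For $\delta=1/10$ and $\epsilon\ge1/H$, this matches Theorem 1 up to a constant. Its ratio to (\ref{eq:old}) is of order $\epsilon k/\ln k$, which is also the ratio of the two sides of (\ref{eq:range}). On these instances, therefore, the published bound holds exactly when (\ref{eq:range}) does.

\begin{remark}
(Relation to the original proof) The proof of Kawaguchi (2016) converts an $\ell_1$ model error into a value error with a factor of $H$, where $H^2$ is needed in general. It also treats consecutive time steps as independent trials of an escape event that spans a whole horizon. We use neither step.
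\end{remark}

\begin{remark}
(Relation to other analyses) The closest idea is that of Lee and Oh (2025), who use a fixed trade-off parameter to split the estimation error into a $1/n$ term and a variance term. Ma and Lee (2026) adapt it to a different algorithm for discounted MDPs. In our proof no variance term arises. The change of measure that we use is the Donsker--Varadhan inequality, which Talebi and Maillard (2018) applied to regret analysis. Exponentiated Bellman equations are familiar from risk-sensitive learning (Fei et al.\ 2021). The clipping of small errors follows Simchowitz and Jamieson (2019) and Zhang, Zhou, and Ji (2021). Lemma 1 is a weaker form of a theorem of Agrawal (2020), and we prove it by the same induction.
\end{remark}

\subsubsection{Further Discussion}

To see why the exponential helps, scale the values to $[0,1]$ and let $D$ be the relative entropy of the empirical model with respect to the true one, so that $D$ is of order $1/n$. A direct comparison of the two models costs $\sqrt D$ at every step. After applying $v\mapsto e^{\mu v}$, it costs $D/\mu$. The transformation distorts values by at most $\mu$, and this price is paid once rather than at each of $H$ steps. Its convexity is also what allows the discount factor to pass through it.

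One might instead read $\mathcal A_t$ as the stationary greedy policy of time $t$, frozen forever. Under that reading no bound is possible.

\begin{proposition}
(Frozen policies) Let $h=1$, $\gamma=0.9$ and $\epsilon=1$, and define mistakes using the frozen greedy policy. For every $m$, there are an MDP with six states and two actions and a tie-breaking rule such that Algorithm 1 makes at least $m$ mistakes with probability at least $1/2$.
\end{proposition}

\section{Conclusion}

We have derived the PAC-RMDP guarantee for finite MDPs from a single recursion along the agent's trajectory. The resulting bound is sharper than the published one for small $\epsilon$, and it remains valid where the published one fails. We have not considered the separate result of Kawaguchi (2016) on continuous state spaces.

\bigskip
\begin{center}\LARGE\bf Appendix A\end{center}

\section{A1. Proofs of Theorem 1 and Corollary 1}

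For each pair $x$, draw in advance an i.i.d.\ sequence from $P_x$, and reveal its $n$th term at the $n$th visit to $x$. Let $\widehat P_{x,n}$ be the empirical distribution of the first $n$ terms, and let $D_{x,n}=\KL(\widehat P_{x,n}\|P_x)$.

\begin{lemma}
(Empirical relative entropy) For all $x$ and $n\ge1$, $E\,e^{nD_{x,n}/2}\le3^{|S|}$.
\end{lemma}

\begin{proof}
Fix a state of probability $p\in(0,1)$; if there is none, $D_{x,n}=0$. Let $B$ be its count, and let $X=n\,\KL(\mathrm{Ber}(B/n)\|\mathrm{Ber}(p))$. The Chernoff bound gives $\Pr[X\ge u]\le2e^{-u}$, so $Ee^{X/2}\le1+\int_1^\infty2y^{-2}dy=3$. By the chain rule, $nD_{x,n}=X+(n-B)D'$, where, given $B$, $D'$ is the empirical relative entropy of $n-B$ i.i.d.\ samples on the remaining states. Condition on $B$ and use induction on the number of states.
\end{proof}

We prove the theorem with explicit constants. Define
\[
\mu=\frac{\epsilon}{4H},\qquad \eta=\frac{\mu}{H},\qquad \Lambda=2\ln\frac{3^{|S|}}{\delta},\qquad K=h+H+\frac{\Lambda}{\mu}.
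\]
Then $\eta\le\mu<1/4$ and $K=O(z+H)$.

\setcounter{theorem}{0}
\begin{theorem}
(PAC-RMDP, explicit form) Part 1 holds with at most $38|S||A|\frac K\eta\ln\frac1\eta$ mistakes, and part 2 holds with $h^*=\big\lceil\frac1{4\eta^2}\ln\frac{3^{|S|}|S||A|}{\delta\eta^2}\big\rceil$.
\end{theorem}

\begin{proof}
Divide the rewards by $H$. All values then lie in $[0,1]$, and the tolerance $\epsilon$ becomes $4\mu$. Let $v_t=\tilde V_t(s_t)$, $u_t=V^{\mathcal A_t}(s_t)$, and
\[
\phi(v)=\frac{e^{\mu v}-1}{\mu e^{\mu}},\qquad Y_t=\big(\phi(v_t)-u_t-2\mu\big)_+\in[0,1].
\]
The function $\phi$ is increasing, convex and $1$-Lipschitz on $(-\infty,1]$, with $\phi(0)=0$ and $\phi(v)\ge e^{-\mu}v\ge v-\mu$ on $[0,1]$. Equation (\ref{eq:alg}) maximizes over all reachable models, so $\tilde V_t\ge V^{d*}_{t,h}$. Hence $Y_t>\mu$ at every mistake, and it suffices to bound $\sum_tY_t$.

\medskip\noindent\emph{Step 1: a Bellman inequality.}
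Let $x=(s_t,a_t)$, $n=n_t(x)$ and $f=R(x,\cdot)+\gamma\tilde V_t$, and suppose that $n\ge1$. Then $v_t$ is the average of $f\in[0,1]^S$ over $n$ real and $h$ imagined samples, so $v_t\le\widehat P_{x,n}f+h/n$. The next sample moves this average by at most $1/n$ and affects no other pair, so $\|\tilde V_{t+1}-\tilde V_t\|_\infty\le H/n$ by (\ref{eq:contract}). By Jensen's inequality,
\[
P_xe^{\mu f}\ \ge\ \widehat P_{x,n}\Big[\frac{P_x}{\widehat P_{x,n}}\,e^{\mu f}\Big]\ \ge\ \exp\big(\mu\widehat P_{x,n}f-D_{x,n}\big),
\]
that is, $\phi(\widehat P_{x,n}f-D_{x,n}/\mu)\le P_x\phi(f)$. These three facts, the Lipschitz property and $\phi(\gamma v)\le\gamma\phi(v)$ give
\begin{align*}
\phi(v_t)&\le\frac hn+\frac{D_{x,n}}\mu+E_t\,\phi\big(r_t+\gamma\tilde V_t(s_{t+1})\big)\\
&\le\frac{h+H}n+\frac{D_{x,n}}\mu+E_t\big[r_t+\gamma\phi(v_{t+1})\big].
\end{align*}
Subtract the identity $u_t+2\mu=2\eta+E_t[r_t+\gamma(u_{t+1}+2\mu)]$ and take positive parts. As $Y_t\le1$, we obtain
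\begin{equation}\label{eq:rec}
Y_t\le c_t+\gamma E_tY_{t+1},\qquad\text{where}\quad c_t=\min\Big\{1,\Big(\frac{h+H}n+\frac{D_{x,n}}\mu-2\eta\Big)_+\Big\}.
\end{equation}
If $n=0$, the same inequality holds with $c_t=1$.

\medskip\noindent\emph{Step 2: a supermartingale.}
Multiplying (\ref{eq:rec}) by $2-\gamma=1+1/H$ and using $\gamma(2-\gamma)\le1$ gives $E_tY_{t+1}\ge Y_t+Y_t/H-2c_t$. Since $1\le2-Y_t\le2$,
\[
E_t[2-Y_{t+1}]\le(2-Y_t)\Big(1+2c_t-\frac{Y_t}{2H}\Big)\le(2-Y_t)\exp\Big(2c_t-\frac{Y_t}{2H}\Big).
\]
Thus $Z_t=(2-Y_t)\exp\sum_{i<t}\big(\frac{Y_i}{2H}-2c_i\big)$ is a nonnegative supermartingale with $Z_1\le2$. Ville's inequality states that $\Pr[\sup_tZ_t\ge\lambda]\le EZ_1/\lambda$. Taking $\lambda=4/\delta$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sum}
\sum_tY_t\le2H\Big(2\sum_tc_t+\ln\frac4\delta\Big).
\end{equation}

\medskip\noindent\emph{Step 3: summing the errors.}
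Each combination $(x,n)$ occurs at most once along the trajectory, so
\[
\sum_tc_t\le\sum_x\bigg[1+\sum_{n\ge1}\min\Big\{1,\Big(\frac Kn-\eta\Big)_+\Big\}+\frac1\mu\sum_{n\ge1}\Big(D_{x,n}-\frac\Lambda n-\mu\eta\Big)_+\bigg].
\]
In the first inner sum, at most $K/(y+\eta)$ terms exceed $y$. That sum is therefore at most $\int_0^1\frac{K\,dy}{y+\eta}\le2K\ln\frac1\eta$. By Lemma 1 and the inequality $y_+\le\frac2ne^{ny/2}$, the second inner sum has expectation at most
\[
\sum_{n\ge1}\frac{2\delta}ne^{-n\mu\eta/2}=2\delta\ln\frac1{1-e^{-\mu\eta/2}}\le2\delta\ln\Big(1+\frac2{\mu\eta}\Big)\le6\delta\ln\frac1\eta .
\]
By Markov's inequality, its total over $x$ is at most $12|S||A|\ln\frac1\eta$ with probability at least $1-\delta/2$. Since $K\ge2/\mu$, we then have $\sum_tc_t\le9|S||A|K\ln\frac1\eta$. Substitute this into (\ref{eq:sum}), use $\ln\frac4\delta\le K$, and divide by $\mu$. This proves part 1.

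\medskip
For part 2, Pinsker's inequality $\|\widehat P_{x,n}-P_x\|_1^2\le2D_{x,n}$ and Lemma 1 give
\[
\sum_x\sum_{n\ge h^*}\Pr\big[\|\widehat P_{x,n}-P_x\|_1>4\eta\big]\le|S||A|\,3^{|S|}\sum_{n\ge h^*}e^{-4n\eta^2}\le\frac{|S||A|\,3^{|S|}e^{-4h^*\eta^2}}{\eta^2}\le\delta .
\]
The model $\widehat P_{x,n_t(x)+h'}$ is $h'$-reachable at time $t$. Outside the events above, the nearest $h'$-reachable model is therefore within $4\eta$ of $P_x$ for all $x$, $t$ and $h'\ge h^*$. By (\ref{eq:contract}), $\|V^*-V^{d*}_{t,h'}\|_\infty\le4\eta H=4\mu$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The logarithm on the left of (\ref{eq:range}) exceeds $1$, so $\epsilon=O(\ln\frac{|S||A|}\delta)$ and hence $H=O(z)$. Substituting this and (\ref{eq:range}) into Theorem 1 gives (\ref{eq:old}). For the listed cases, note that the left side of (\ref{eq:range}) is at most $\ln4+2\epsilon\ln H$ when $\epsilon\le1$, and is always at most $2H^2$.
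\end{proof}

\section{A2. Proofs of Propositions 1, 2 and 3}

This section only delimits the statement; the proof of Theorem 1 does not use it. Rewards are in their original units. The examples use Equation (\ref{eq:alg}) as written, and the first also applies to the variant that ranges over all of $S$. In each example, $\st g$ is an absorbing goal with reward $1$ per step. Where it appears, $\st b$ is an absorbing trap with reward $0$. Unspecified rewards are $0$.

\begin{proof}[Proof of Proposition 1]
The agent starts at $\st d$, where both actions lead to $\st c$ with probability $1/H$ and otherwise stay. At $\st c$, the safe action leads to $\st g$. The risky action leads to $\st g$ with probability $1/10$, earning reward $1$ on that transition, and otherwise leads to $\st b$. On arrival at $\st c$, the internal values of the two actions are $\gamma H$ and $H$, respectively. The agent thus takes the risky action, and $V^{\mathcal A_t}(\st d)\le H/10$.

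With probability at least $(1-1/H)^{2H}\ge0.9^{20}>1/10$, the agent is still at $\st d$ at time $2H$. For $H\le t\le2H$, the more frequently used action at $\st d$ then has a count $n$ with $H/2<n+1\le2H$. Its reachable exit probabilities are $0$ and $p=1/(n+1)\ge1/(2H)$, and $p$ is the nearer to $1/H$. Hence
\[
V^{d*}_{t,1}(\st d)\ge\frac{\gamma p}{1-\gamma+\gamma p}\,\gamma H\ge\frac{\gamma^2H}3\ge0.27H,
\]
and all of these time steps are mistakes.
\end{proof}

In the next two examples, a state with only one listed action has an unrewarded self-loop as its second action. Such a loop is never greedy where $\tilde V_t>0$, which is everywhere except at $\st b$.

\begin{proof}[Proof of Proposition 2]
The agent will be offered $k$ gambles in turn, all for the same worthless prize. Each has a higher chance of success than the last, which makes the prize attractive again. Let $\rho=10\epsilon$, $w_j=100^{j-k-1}$, $G=2Hkh/\rho$ and $m=\lfloor G/100\rfloor$, and let $q>0$ be small. The agent starts at $\st o$. For $j=1,\dots,k$, the transitions are as follows.
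\begin{itemize}
\item The state $\st o$ leads to $\st d_j$ with probability $q^j$. With the remaining probability it stays.
\item The state $\st d_j$ leads to $\st c_j$ with probability $1/H$, and otherwise stays.
\item At $\st c_j$, the action \emph{take} earns $\rho$ and leads to $\st o$. The action \emph{gamble} leads to $\st y_1$ with probability $w_j$, and otherwise to $\st o$.
\item The state $\st y_j$ leads to $\st g$ with probability $q$, earning $1$, and otherwise to $\st y_{j+1}$. Here $\st y_{k+1}=\st o$.
\end{itemize}
Let $N_j(n)$ be the number of successes among the first $n$ gambles at $\st c_j$. Consider the following events.
\begin{enumerate}[label=(\alph*)]
\item For all $j$ and $n$, $|N_j(n)-w_jn|\le w_j(n+h)/2$. For each $j$, the first $m$ stays at $\st d_j$ last at least $GH/200$ steps in total.
\item The first $\lceil kG\rceil$ samples at each $\st y_j$ avoid $\st g$. Among the samples at $\st o$, each $\st d_j$ occurs $m$ times before any $\st d_i$ with $i>j$ occurs, and the fraction of exits never exceeds $\alpha=\rho/(2H^2(h+1))$.
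\item For all $t$, $\|V^*-V^{d*}_{t,h}\|_\infty\le\epsilon$.
\end{enumerate}
For large $h$, events (a) and (c) each have probability at least $0.9$ regardless of $q$, by the strong law of large numbers and part 2 of Theorem 1. For fixed $h$, the probability of (b) tends to $1$ as $q\to0$. For its last clause, we use the maximal inequality that the running average of nonnegative i.i.d.\ variables with mean at most $2q$ ever exceeds $\alpha$ with probability at most $2q/\alpha$. Fix $q\le\rho/(4kH)$ so that all three events hold together with probability at least $1/2$, and assume that they hold.

After the first exit from $\st o$, every reachable exit probability there is at most $(h+1)\alpha$, so $\tilde V_t(\st o)\le H^2(h+1)\alpha=\rho/2$. The internal value of \emph{take} thus lies in $[\rho,3\rho/2]$. Suppose that the path $\st y_1,\dots,\st y_k$ has been traversed $\nu$ times without reaching $\st g$. The optimistic model sends each $\st y_j$ to $\st g$ with probability $h/(\nu+h)$. Using $(\frac\nu{\nu+h})^k\le\frac{\nu}{\nu+kh}$, we get
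\[
\gamma^{k-1}\frac{Hkh}{\nu+kh}\le\tilde V_t(\st y_1)\le\frac{Hkh}{\nu+h}+\tilde V_t(\st o).
\]
After $n$ gambles at $\st c_j$, the largest reachable success probability is $(N_j(n)+h)/(n+h)$. This is at least $w_j/2$ by (a), and at most $(\nu+h)/(n+h)$. The internal value $\tilde Q$ of \emph{gamble} therefore satisfies
\begin{equation}\label{eq:gamble}
\gamma^k\,\frac{w_j}2\,\frac{Hkh}{\nu+kh}\le\tilde Q\le\frac{Hkh}{n+h}+\frac\rho2 .
\end{equation}

By the upper bound, the agent gambles at most $G$ times at each $\st c_j$. By (b), it then never reaches $\st g$, and so it almost surely visits each $\st c_j$ infinitely often. During the first $m$ visits to $\st c_j$, no $\st c_i$ with $i>j$ has been seen. By (a) and $kh\le w_jG/100$, at these visits
\[
\nu+kh\le\sum_{i<j}2w_iG+\frac{2w_jG}{100}+kh\le\frac{6w_jG}{100}.
\]
As $\gamma^k\ge1/2$, the lower bound in (\ref{eq:gamble}) gives $\tilde Q>2\rho$, and the agent gambles.

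This conclusion does not depend on the counts at $\st d_j$, so the gamble is already certain throughout the preceding stay at $\st d_j$. Its true optimal action value is below that of \emph{take} by at least $\rho-kqH\ge3\rho/4$. The expected discount from $\st d_j$ to $\st c_j$ is $\gamma/(1+\gamma)\ge1/3$. At each step of the stay, therefore, $V^*(s_t)-V^{\mathcal A_t}(s_t)\ge\rho/4>2\epsilon$, which by (c) is a mistake. By (a), there are at least $kGH/200=k^2hH^2/(1000\epsilon)$ such steps.
\end{proof}

\begin{proof}[Proof of Proposition 3]
Besides $\st g$ and $\st b$, there are states $\st c_1,\st c_2,\st y_1,\st y_2$, at which every listed action earns $1/2$. At $\st c_i$, the safe action leads to $\st y_i$. The risky action leads to $\st y_{3-i}$ with probability $q\le1/40$, and otherwise to $\st b$. The state $\st y_i$ leads to $\st g$ with probability $q$, and otherwise to $\st c_{3-i}$. The agent starts at $\st c_1$, and ties favor the safe action.

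Suppose that $\st g$ has not been reached and no risky action has been tried. Then $\tilde V_t(\st c_1)=\tilde V_t(\st c_2)=v$ for some $v<10$. If $\st y_i$ has $n_i$ samples, then $\tilde V_t(\st y_i)=\frac12+\gamma\frac{n_iv+10}{n_i+1}$, which strictly decreases with $n_i$. The agent thus follows the safe cycle $\st c_1,\st y_1,\st c_2,\st y_2$ until it reaches $\st g$.

Whenever it is at $\st c_2$, however, we have $n_1=n_2+1$, so the frozen policy takes the risky action at $\st c_1$. The value of that policy at $\st c_2$ is at most $3/2+20q\le2$. In contrast, $V^{d*}_{t,1}(\st c_2)\ge5$, since safe actions avoid $\st b$ in every reachable model. Every visit to $\st c_2$ is thus a mistake, and the number of these visits tends to infinity in probability as $q\to0$.
\end{proof}

\section{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Agrawal, R. 2020. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}. arXiv:1904.02291.
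\item Araya-L\'opez, M.; Thomas, V.; and Buffet, O. 2012. Near-optimal BRL using optimistic local transitions. In \emph{ICML}. arXiv:1206.4613.
\item Fei, Y.; Yang, Z.; Chen, Y.; and Wang, Z. 2021. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. In \emph{NeurIPS}. arXiv:2111.03947.
\item Kakade, S. 2003. \emph{On the Sample Complexity of Reinforcement Learning}. Ph.D. thesis, University College London.
\item Kawaguchi, K. 2016. Bounded optimal exploration in MDP. In \emph{AAAI}. arXiv:1604.01350.
\item Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49:209--232.
\item Lattimore, T., and Hutter, M. 2012. PAC bounds for discounted MDPs. In \emph{ALT}. arXiv:1202.3890.
\item Lee, H., and Oh, M. 2025. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}. arXiv:2503.00810.
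\item Ma, J., and Lee, W. S. 2026. EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. In \emph{ICLR}. arXiv:2512.15405.
\item Simchowitz, M., and Jamieson, K. 2019. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}. arXiv:1905.03814.
\item Strehl, A. L.; Li, L.; and Littman, M. L. 2009. Reinforcement learning in finite MDPs: PAC analysis. \emph{Journal of Machine Learning Research} 10:2413--2444.
\item Strehl, A. L., and Littman, M. L. 2008. An analysis of model-based interval estimation for Markov decision processes. \emph{Journal of Computer and System Sciences} 74(8):1309--1331.
\item Talebi, M. S., and Maillard, O.-A. 2018. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. In \emph{ALT}. arXiv:1803.01626.
\item Zhang, Z.; Zhou, Y.; and Ji, X. 2021. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. In \emph{ICML}. arXiv:2006.03864.
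\end{list}

\end{document}
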